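\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\II{\boldsymbol{I}}
\def\JJ{\boldsymbol{J}}
\def\KK{\boldsymbol{K}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\ZZ{\boldsymbol{Z}}
\def\pp{\boldsymbol{p}}
\def\ii{\boldsymbol{i}}
\def\one{\boldsymbol{1}}
\def\zero{\boldsymbol{0}}
\def\BB{\mathcal{B}}
\def\PP{\mathbb{P}}
\def\wa{\preceq_{w}}
\def\sm{\preceq_{sm}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Negative dependence and the rigidity of the weak association order}
\author{Claude}
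\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cossette, Marceau, Mutti and Semeraro joined extremal negative dependence to independence by a chain of Bernoulli distributions in the supermodular order, and observed that their chain need not be monotone in the weak association order. We show that the obstruction lies in the order itself. For non-degenerate Bernoulli marginals in dimension $d\ge 6$, nothing lies strictly between a $\Sigma$-countermonotonic distribution and independence, and $6$ is best possible. Along any weak association chain of negatively associated $[0,1]$-valued vectors, all steps but one change the variance of the sum by at most $33\lceil\sigma\rceil$ in total, where $\sigma^2$ is the variance under independence. For strongly Rayleigh Bernoulli vectors the total is at most $20$, in every dimension. Both bounds follow from estimates showing that the room left below a vector decays exponentially with its dependence. Constructions with Bernoulli$(1/2)$ marginals show that the order $\sigma$ is attained by a continuous chain, and that both exponential estimates are optimal up to constants, including those in the exponent.
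\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E15; secondary 60E05, 62H05.

\section{Introduction}

Negative association \cite{JP} and the strongly Rayleigh property \cite{BBL} tell us that a random vector is negatively dependent, but not how strongly. For that purpose one uses partial orders on distributions with given marginals. The order attached to negative association is the weak association order $\wa$, which compares the covariances of increasing functions of disjoint blocks of coordinates (see \cite{CV} and Section 9.E of \cite{SS}). A vector is negatively associated exactly when it lies below its independent version in this order. The order $\wa$ implies the supermodular order $\sm$, and the authors of \cite{MS} proved that the implication is strict from dimension three on.

In \cite{CMMS}, Cossette, Marceau, Mutti and Semeraro use both orders to study extremal negative dependence, in the form of $\Sigma$-countermonotonicity \cite{PW}, for Bernoulli vectors. They prove that the $\Sigma$-countermonotonic distribution $f^H$ of maximum entropy is strongly Rayleigh, and that its mixtures with independence form a chain for $\sm$. They also show by example that these mixtures need not be negatively associated, so that they need not form a chain for $\wa$. For equal means, the same authors later found another chain for $\sm$, with a sequence of strongly Rayleigh members \cite{CMMS2}.

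This paper determines how far the chain of \cite{CMMS} can be improved. For the supermodular order, a simple resampling makes it strongly Rayleigh throughout (Proposition \ref{prop:sm}). The substantial question is whether some other chain is monotone for $\wa$ and, if not, how much negative dependence can be reached gradually in this order. The work cited above deals with implications between orders and with particular examples. We know of no earlier quantitative bound on chains for $\wa$.

To state the results, write $S_{\XX}$ for the sum of the components of $\XX$, and $\XX^\perp$ for a vector with the same marginals and independent components. Put
\[
\sigma^2=\Var(S_{\XX^\perp}),\qquad
\Delta(\XX,\YY)=\Var(S_{\YY})-\Var(S_{\XX}),\qquad
\Delta(\XX)=\Delta(\XX,\XX^\perp).
\]
We use $\Delta(\XX,\YY)$ as the length of a step $\XX\wa\YY$. For Bernoulli vectors it vanishes only if the two laws coincide, and the full distance from $f^H$ to independence is at least $\sigma^2-1/4$. Marginals are always assumed non-degenerate.

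Our first result, Theorem \ref{thm:cover}, is that for $d\ge6$ no Bernoulli distribution lies strictly between a $\Sigma$-countermonotonic one and independence. For $2\le d\le5$ and means $1/2$, on the other hand, the mixtures of \cite{CMMS} do form a chain for $\wa$.

Our second and main result, Theorem \ref{thm:main}, shows that this rigidity extends to all negatively associated vectors with values in $[0,1]^d$. If $\XX\wa\YY\wa\XX^\perp$ and $n=\lceil\sigma\rceil$, then
\begin{equation}\label{eq:intro}
\frac{\Delta(\XX,\YY)}{10n}\le \frac{e(1+y)}{e^y-1}
\qquad\text{whenever}\qquad y:=\frac{\Delta(\YY)}{10n}\ge1 .
\end{equation}
Hence a chain of negatively associated vectors can cover a distance greater than $33n$ only by a jump. This is a small fraction of $\sigma^2$ when $\sigma$ is large. For strongly Rayleigh Bernoulli vectors, Theorem \ref{thm:SR} gives an exponential bound in which the scale $n$ is replaced by an absolute constant.

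Our third result is that these bounds have the right form. Theorem \ref{thm:chain} constructs a continuous chain of length of order $\sqrt d$ for any marginals on $[0,1]$ whose variances are bounded away from zero. For such marginals, the greatest length of a continuous chain from independence is therefore $\Theta(\sqrt d)$, while $\sigma^2=\Theta(d)$. Theorem \ref{thm:exp} and Proposition \ref{prop:SRsharp} show, for means $1/2$, that the exponential rates can be improved only in their constants. We have not tried to optimize any constant.

Section \ref{sec:prelim} collects definitions and known facts. Section \ref{sec:ineq} proves the inequality behind the upper bounds, which are derived in Section \ref{sec:main}. Section \ref{sec:chains} contains the constructions.

\section{Negative dependence}\label{sec:prelim}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. General vectors $\XX,\YY,\ZZ$ take values in $[0,1]^d$, and $\XX_A=(X_j:j\in A)$. We denote by $\BB_d(\pp)$ the Fr\'echet class of Bernoulli vectors $\II$, or of their probability mass functions (pmfs) $f_{\II}$, with means $\pp\in(0,1)^d$. We write $\BB_d(1/2)$ if all means equal $1/2$, and $p_\bullet=\sum_jp_j$. Monotonicity is meant in the weak sense.

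\subsection{Orders and chains}

\begin{definition}
Let $\XX$ and $\YY$ have the same marginals. We write $\XX\wa\YY$ if
\begin{equation}\label{eq:wa}
\Cov\big(h_1(\XX_A),h_2(\XX_B)\big)\le\Cov\big(h_1(\YY_A),h_2(\YY_B)\big)
\end{equation}
for all disjoint $A,B\subseteq[d]$ and all bounded increasing Borel functions $h_1,h_2$. The vector $\XX$ is negatively associated (NA) if $\XX\wa\XX^\perp$. We write $\XX\sm\YY$ if $E[\phi(\XX)]\le E[\phi(\YY)]$ for all bounded supermodular Borel functions $\phi$.
\end{definition}

Inequality \eqref{eq:wa} then also holds for two decreasing functions. To verify it, we may assume that $A$ and $B$ partition $[d]$. By Theorem 9.E.8 of \cite{SS}, $\XX\wa\YY$ implies $\XX\sm\YY$. In particular, $S_{\XX}$ is then smaller than $S_{\YY}$ in convex order, and each covariance of $\XX$ is at most the corresponding covariance of $\YY$.

\begin{definition}
A continuous chain from independence to $\XX$ is a family $(\XX^\tau)_{\tau\in[0,1]}$, weakly continuous in law, such that $\XX^0\overset{d}{=}\XX^\perp$, $\XX^1\overset{d}{=}\XX$, and $\XX^\tau\wa\XX^{\tau'}$ whenever $\tau\ge\tau'$.
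\end{definition}

The following standard observation explains why we measure steps by $\Delta$.

\begin{lemma}\label{lem:gap}
Let $\II\sm\JJ$ in $\BB_d(\pp)$. If all mixed second differences of $\phi$ lie in $[-1,1]$, then $|E[\phi(\JJ)]-E[\phi(\II)]|\le\Delta(\II,\JJ)/2$. In particular, $\Delta(\II,\JJ)=0$ implies $f_{\II}=f_{\JJ}$.
\end{lemma}

\begin{proof}
Both functions $\frac12(i_1+\dots+i_d)^2\pm\phi(\ii)$ are supermodular.
\end{proof}

We repeatedly use Harris' inequality \cite{Harris}: two increasing, or two decreasing, functions of independent variables have non-negative covariance. We also use a reduction for exchangeable Bernoulli vectors. If $h$ is increasing on $\{0,1\}^A$, its average $\bar h(k)$ over the points with $k$ ones is increasing in $k$, as one sees by turning a uniformly chosen zero into a one. If $\II$ is exchangeable and $A,B$ partition $[d]$, then $\II_A$ and $\II_B$ are independent and uniform given their sums $S_A$ and $S_B$. Hence
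\begin{equation}\label{eq:exch}
\Cov\big(h_1(\II_A),h_2(\II_B)\big)=\Cov\big(\bar h_1(S_A),\bar h_2(S_B)\big).
\end{equation}

\subsection{Extremal negative dependence and the strongly Rayleigh property}

A vector $\II\in\BB_d(\pp)$ is strongly Rayleigh if its probability generating function (pgf) $\mathcal P_{\II}(\boldsymbol z)=E[\prod_jz_j^{I_j}]$ does not vanish when all $z_j$ have positive imaginary part. Strongly Rayleigh vectors are NA (Section 4.2 of \cite{BBL}). An exchangeable vector is strongly Rayleigh if and only if the pgf of its sum has only real zeros (Theorem 3.8 of \cite{BBL}).

A vector is $\Sigma$-countermonotonic if, for every $A\subseteq[d]$, its sums over $A$ and over the complement of $A$ are countermonotonic. By Theorem 4.1 of \cite{CMMS}, this holds for $\II\in\BB_d(\pp)$ if and only if $S_{\II}\in\{\lfloor p_\bullet\rfloor,\lceil p_\bullet\rceil\}$ almost surely. We denote this class by $\BB_d^\Sigma(\pp)$. Its element $f^H$ of maximum entropy is strongly Rayleigh (Theorem 4.2 of \cite{CMMS}). In $\BB_d(1/2)$, $f^H$ is uniform on the points with $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$ ones.

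\section{Inequalities for generating functions}\label{sec:ineq}

The order $\wa$ bounds a difference of covariances from below, while negative association bounds each of the two covariances from above. We play these facts against each other on product functions.

\begin{lemma}\label{lem:mono}
Let $\XX\wa\YY$. Let $g_1,\dots,g_d$ be bounded non-negative functions, all increasing or all decreasing, with $E[g_j(X_j)]=1$. Put $a_{\ZZ}(A)=E[\prod_{j\in A}g_j(Z_j)]$. Then $a_{\YY}(A)-a_{\XX}(A)$ is non-negative and increasing in $A$. If $\YY$ is NA, then $a_{\YY}(A)$ is decreasing in $A$.
\end{lemma}

\begin{proof}
For $k\notin A$ and $\ZZ\in\{\XX,\YY\}$, we have
\[
a_{\ZZ}(A\cup\{k\})-a_{\ZZ}(A)=\Cov\Big(\prod_{j\in A}g_j(Z_j),\,g_k(Z_k)\Big).
\]
The claims follow from \eqref{eq:wa} and $a_{\ZZ}(\varnothing)=1$.
\end{proof}

A \emph{test family} is a tuple $\xi=(\xi_1,\dots,\xi_d)$ of bounded functions, all increasing or all decreasing, with $E[\xi_j(X_j)]=0$ and $\xi_j\ge-1/2$. For any tuple $\xi$, put
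\[
\Phi_{\ZZ}(\xi)=E\Big[\prod_{j=1}^d\big(1+\xi_j(Z_j)\big)\Big].
\]
On test families, $\Phi_{\ZZ}>0$ and $\Phi_{\XX^\perp}=1$. The next proof averages over a random set of coordinates, a device familiar from proofs of concentration bounds \cite{IK}.

\begin{lemma}\label{lem:avg}
Let $\XX\wa\YY\wa\XX^\perp$, and let $\xi,\eta$ be test families, both increasing or both decreasing. Then
\begin{gather}
0\le\Phi_{\YY}(\xi)-\Phi_{\XX}(\xi)\le\Phi_{\YY}(\xi+\eta)-\Phi_{\XX}(\xi+\eta),\label{eq:avg1}\\
\Phi_{\XX}(\xi+\eta)-\Phi_{\XX}(\xi)\Phi_{\XX}(\eta)\le\Phi_{\YY}(\xi+\eta)-\Phi_{\YY}(\xi)\Phi_{\YY}(\eta)\le0.\label{eq:avg2}
\end{gather}
\end{lemma}

\begin{proof}
For $A\subseteq[d]$, define the non-negative monotone functions
\[
F_A=\prod_{j\in A}(1+2\xi_j),\qquad G_A=\prod_{j\notin A}(1+2\eta_j).
\]
Let $a_{\ZZ}(A)$, $b_{\ZZ}(A)$ and $c_{\ZZ}(A)$ be the expectations of $F_A(\ZZ)$, $G_A(\ZZ)$ and $F_A(\ZZ)G_A(\ZZ)$. Their averages over a uniformly random set $A$ are $\Phi_{\ZZ}(\xi)$, $\Phi_{\ZZ}(\eta)$ and $\Phi_{\ZZ}(\xi+\eta)$, respectively.

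Lemma \ref{lem:mono}, applied to the $d$ factors of $F_AG_A$, gives $0\le a_{\YY}-a_{\XX}\le c_{\YY}-c_{\XX}$ for each $A$. Averaging proves \eqref{eq:avg1}.

Next, \eqref{eq:wa} gives
\[
c_{\YY}-c_{\XX}\ge a_{\YY}b_{\YY}-a_{\XX}b_{\XX}=(a_{\YY}-a_{\XX})\,b_{\YY}+a_{\XX}\,(b_{\YY}-b_{\XX}).
\]
Both $\XX$ and $\YY$ are NA. By Lemma \ref{lem:mono}, the two factors of the first product on the right are increasing in $A$, and those of the second are decreasing in $A$. Averaging and using Harris' inequality for the random set $A$, we obtain
\[
\Phi_{\YY}(\xi+\eta)-\Phi_{\XX}(\xi+\eta)\ge\Phi_{\YY}(\xi)\Phi_{\YY}(\eta)-\Phi_{\XX}(\xi)\Phi_{\XX}(\eta).
\]
This is the first inequality in \eqref{eq:avg2}. The second is the first applied to the pair $(\YY,\XX^\perp)$.
\end{proof}

The following proposition says that the two steps of $\XX\wa\YY\wa\XX^\perp$ cannot both be long.

\begin{proposition}\label{prop:key}
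Let $\XX\wa\YY\wa\XX^\perp$. Let $k,l$ be positive integers such that $k\xi$ and $l\eta$ are test families, both increasing or both decreasing. Then
\begin{equation}\label{eq:key}
\left(\frac{\Phi_{\XX}(\xi)}{\Phi_{\YY}(\xi)}\right)^{k}+\Phi_{\YY}(\eta)^{l}\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $R=\Phi_{\XX}/\Phi_{\YY}$, which lies in $(0,1]$ on test families. For test families $\zeta,\zeta'$ of the same direction, the two inequalities in \eqref{eq:avg2} give
\[
\Phi_{\YY}(\zeta+\zeta')-\Phi_{\XX}(\zeta+\zeta')
\ge\Phi_{\YY}(\zeta)\Phi_{\YY}(\zeta')\big(1-R(\zeta)R(\zeta')\big)
\ge\Phi_{\YY}(\zeta+\zeta')\big(1-R(\zeta)R(\zeta')\big).
\]
Thus $R(\zeta+\zeta')\le R(\zeta)R(\zeta')$ whenever $\zeta+\zeta'$ is also a test family. By induction, $R(k\xi)\le R(\xi)^k$. Likewise, \eqref{eq:avg2} gives $\Phi_{\YY}(l\eta)\le\Phi_{\YY}(\eta)^l$. Finally, since $\Phi_{\XX}(k\xi+l\eta)\ge0$, Lemma \ref{lem:avg} yields
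\[
\Phi_{\YY}(k\xi)-\Phi_{\XX}(k\xi)\le\Phi_{\YY}(k\xi+l\eta)\le\Phi_{\YY}(k\xi)\Phi_{\YY}(l\eta).
\]
Hence $1-R(k\xi)\le\Phi_{\YY}(l\eta)$, and \eqref{eq:key} follows.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{$\Sigma$-countermonotonicity and the weak association order}

Theorem 5.1 of \cite{CMMS} implies that the elements of $\BB_d^\Sigma(\pp)$ are minimal for $\wa$. We first show that this property is shared by a much larger class. Let $f_U$ be the upper Fr\'echet bound of $\BB_d(1/2)$, which puts mass $1/2$ on each of $\zero$ and $\one$.

\begin{proposition}\label{prop:min}
The following statements hold.
\begin{enumerate}
\item If $\JJ\in\BB_d(\pp)$ and $f_{\JJ}(\zero)f_{\JJ}(\one)=0$, then $\JJ$ is minimal for $\wa$.
\item If $\II\in\BB_d(1/2)$ and $f_{\JJ}=(1-s)f_{\II}+sf_U$ with $s\in[0,1]$, then $\II\wa\JJ$.
\item A vector $\JJ\in\BB_d(1/2)$ is minimal for $\wa$ if and only if $f_{\JJ}(\zero)f_{\JJ}(\one)=0$.
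\end{enumerate}
\end{proposition}

\begin{proof}
For Point 1, let $\II\wa\JJ$ and $f_{\JJ}(\one)=0$. Lemma \ref{lem:mono} with $g_j(i)=i/p_j$ gives
\[
0\le a_{\JJ}(A)-a_{\II}(A)\le a_{\JJ}([d])-a_{\II}([d])\le0
\]
for all $A$. All joint moments agree, so $f_{\II}=f_{\JJ}$. If $f_{\JJ}(\zero)=0$, use $g_j(i)=(1-i)/(1-p_j)$.

For Point 2, by bilinearity it is enough to consider non-constant increasing indicators $h_1,h_2$. Let $a\le b$ be their means and $C$ their covariance under $f_{\II}$. Under $f_U$ they have mean $1/2$ and covariance $1/4$. Their covariance under $f_{\JJ}$ therefore exceeds $C$ by
\[
s\big[\tfrac14-C+(1-s)(a-\tfrac12)(b-\tfrac12)\big].
\]
Since $C\le1/4$, this is non-negative unless $a<1/2<b$. In that case $C\le a(1-b)$, and the bracket is at least $\frac12[a(2b-1)+(1-b)(1-2a)]\ge0$.

For Point 3, suppose that $f_{\JJ}(\zero)f_{\JJ}(\one)>0$. For small $s>0$, $f_{\II}=(f_{\JJ}-sf_U)/(1-s)$ belongs to $\BB_d(1/2)$, and $\II\wa\JJ$ by Point 2. The two pmfs differ unless $f_{\JJ}=f_U$, and $f_U$ is not minimal by Point 2 with $s=1$.
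\end{proof}

\begin{theorem}\label{thm:cover}
Let $d\ge6$, $\pp\in(0,1)^d$ and $\II\in\BB_d^\Sigma(\pp)$. If $\II\wa\JJ\wa\II^\perp$, then $\JJ$ has the distribution of $\II$ or that of $\II^\perp$.
\end{theorem}

\begin{proof}
Replacing every coordinate $i$ by $1-i$ preserves $\wa$ and $\Sigma$-countermonotonicity. We may thus assume that $p_\bullet\le d/2$, so that $S_{\II}\le\lceil d/2\rceil\le d-3$. If $f_{\JJ}(\one)=0$, then $f_{\JJ}=f_{\II}$ by Proposition \ref{prop:min}.

Suppose that $f_{\JJ}(\one)>0$. If $|A|\ge d-2$, then $\prod_{j\in A}I_j=0$ almost surely. The covariance of this product with an increasing function of the other coordinates vanishes for $\II$ and for $\II^\perp$. It therefore vanishes for $\JJ$. Fix $j\ne k$ and let $A=[d]\setminus\{j,k\}$. Applying this observation to $A$ and to $A\cup\{j\}$, we find
\[
\PP(\JJ_A=\one)\,E[J_jJ_k]=f_{\JJ}(\one)=\PP(\JJ_{A\cup\{j\}}=\one)\,p_k=\PP(\JJ_A=\one)\,p_jp_k .
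\]
Hence all pairs of components of $\JJ$ are uncorrelated. Thus $\Delta(\JJ)=0$, and $\JJ$ has independent components by Lemma \ref{lem:gap}.
\end{proof}

The next example shows that the assumption $d\ge6$ cannot be weakened.

\begin{example}\label{ex:small}
In $\BB_d(1/2)$ with $2\le d\le5$, the mixtures $\tau f^H+(1-\tau)f^\perp$ of $f^H$ with the independent pmf $f^\perp$ form a continuous chain. Let $h_1,h_2$ be increasing functions of complementary blocks $A,B$, with $|A|\le|B|$. Let $C\le0$ be their covariance under $f^H$, and let $\delta_i$ be the difference between the means of $h_i$ under $f^H$ and $f^\perp$. Their covariance under the mixture is $\tau C+\tau(1-\tau)\delta_1\delta_2$. It decreases in $\tau$ if $|\delta_1\delta_2|\le-C$.

By \eqref{eq:exch} and bilinearity, we only need to consider the indicators of $\{S_A\ge r\}$ and $\{S_B\ge r'\}$. We have $\delta_i=0$ for a block of size one and, by symmetry, for the majority of three coordinates. Up to complementation, the remaining cases have $h_1=i_1i_2$ and are as follows.
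\begin{center}
\begin{tabular}{c|cccc}
\toprule
$(d,r')$ & $(4,1)$ & $(4,2)$ & $(5,1)$ & $(5,3)$\\
\midrule
$-C$ & $5/36$ & $1/36$ & $1/25$ & $1/100$\\
$|\delta_1\delta_2|$ & $1/144$ & $1/144$ & $3/800$ & $3/800$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{Negatively associated vectors}

The proof of Theorem \ref{thm:cover} relies on zeros of the pmf. One could still hope for chains that come close to $f^H$, or that end at other strongly dependent vectors. The following theorem excludes this when $\sigma$ is large.

\begin{theorem}\label{thm:main}
Let $\XX\wa\YY\wa\XX^\perp$ take values in $[0,1]^d$. Put
\[
n=\lceil\sigma\rceil,\qquad x=\frac{\Delta(\XX,\YY)}{10n},\qquad y=\frac{\Delta(\YY)}{10n}.
\]
If $y\ge1$, then $x\le e(1+y)/(e^y-1)$. In particular, $\Delta(\YY)\ge20n$ implies $\Delta(\XX,\YY)\le13n$.
\end{theorem}

\begin{proof}
We may assume that $x>0$. Let $m=E[S_{\XX}]$ and $M_{\ZZ}(u)=E[e^{u(S_{\ZZ}-m)}]$. For $|u|\le1/(2n)$, put
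\[
\xi^u_j(t)=\frac{e^{ut}}{E[e^{uX_j}]}-1\ \ge\ e^{-|u|}-1\ \ge\ -|u|,\qquad t\in[0,1].
\]
Then $\Phi_{\ZZ}(\xi^u)=M_{\ZZ}(u)/M_{\XX^\perp}(u)$, and $k\xi^u$ is a test family if $k|u|\le1/2$. Since $e^v\le1+v+0.6v^2$ for $|v|\le1/2$, we have
\begin{equation}\label{eq:mgf}
M_{\YY}(u)\le M_{\XX^\perp}(u)\le e^{0.6\sigma^2u^2}\le e^{0.15}<\tfrac54 .
\end{equation}

By the convex order of the sums, the compactly supported function
\[
\kappa(t)=E[(S_{\YY}-m-t)_+]-E[(S_{\XX}-m-t)_+]
\]
is non-negative. For smooth $\psi$, we have $E[\psi(S_{\YY}-m)]-E[\psi(S_{\XX}-m)]=\int\psi''\kappa$. In particular, $\int\kappa=\Delta(\XX,\YY)/2$. Write the barycenter of $\kappa$ as $2na$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
M_{\YY}(u)-M_{\XX}(u)=u^2\int e^{ut}\kappa(t)\,dt\ge\frac{u^2}{2}\,\Delta(\XX,\YY)\,e^{2nau}.
\end{equation}
Take a sign $\varepsilon\in\{-1,1\}$ and a positive integer $\alpha$, and put $k=n\alpha$ and $u=\varepsilon/(2k)$. From \eqref{eq:mgf} and \eqref{eq:jensen},
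\[
\left(\frac{\Phi_{\XX}(\xi^u)}{\Phi_{\YY}(\xi^u)}\right)^k
\le\exp\Big(-k\,\frac{M_{\YY}(u)-M_{\XX}(u)}{M_{\YY}(u)}\Big)
\le\exp\Big(-\frac{x}{\alpha}\,e^{\varepsilon a/\alpha}\Big).
\]
The same argument applies to the pair $(\YY,\XX^\perp)$, with a number $b$ in place of $a$ and an integer $\beta$ in place of $\alpha$. Proposition \ref{prop:key} now shows that, for both signs $\varepsilon$ and all positive integers $\alpha,\beta$,
\begin{equation}\label{eq:trade}
\exp\Big(-\frac{x}{\alpha}\,e^{\varepsilon a/\alpha}\Big)+\exp\Big(-\frac{y}{\beta}\,e^{\varepsilon b/\beta}\Big)\ge1 .
\end{equation}

The numbers $a$ and $b$ may be large and of opposite signs, so we use \eqref{eq:trade} twice. For $P,Q>0$, the inequality $e^{-P}+e^{-Q}\ge1$ implies $P\le1/(e^Q-1)\le1/Q$. First choose $\varepsilon b=|b|$, $\beta=1$ and $\alpha=\lfloor|a|\rfloor+1$. Then choose $\varepsilon a=|a|$, $\alpha=1$ and $\beta=\lfloor|b|\rfloor+1$. We obtain
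\begin{equation}\label{eq:two}
x\le\frac{e(1+|a|)}{\exp(ye^{|b|})-1}
\qquad\text{and}\qquad
x\le\frac{e(1+|b|)\,e^{-|a|}}{y}.
\end{equation}
Put $z=y+|b|$. Since $y\ge1$, we have $ye^{|b|}\ge z$. If $|a|\le z$, the first bound in \eqref{eq:two} gives $x\le e(1+z)/(e^z-1)$. This function of $z$ is decreasing, and the claim follows. If $|a|>z$, the second bound gives $x\le e\cdot e^{-y}$, which is stronger than the claim. The last statement follows from $3e/(e^2-1)<1.3$.
\end{proof}

\begin{corollary}\label{cor:main}
Consider vectors with values in $[0,1]^d$, and let $n=\lceil\sigma\rceil$.
\begin{enumerate}
\item If $\XX^N\wa\dots\wa\XX^1\wa\XX^0$ are NA, then the step lengths $\Delta(\XX^k,\XX^{k-1})$, with the largest one omitted, add up to at most $33n$.
\item If there is a continuous chain from independence to $\XX$, then $\Delta(\XX)\le33n$.
\end{enumerate}
\end{corollary}

\begin{proof}
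Point 1 is clear if $\Delta(\XX^N)<20n$. Otherwise, let $k$ be the first index with $\Delta(\XX^k)\ge20n$. The steps before the one that ends at $\XX^k$ add up to less than $20n$. The steps after it add up to $\Delta(\XX^N,\XX^k)\le13n$. For Point 2, if $\Delta(\XX)>20n$, continuity provides a member $\YY$ of the chain with $\Delta(\YY)=20n$. Then $\Delta(\XX,\YY)\le13n$.
\end{proof}

\begin{remark}
The order $\wa$ is preserved by increasing transformations of the coordinates. Theorem \ref{thm:main} therefore applies to real random vectors with arbitrary marginals, through the sums $\sum_jg_j(X_j)$ with increasing functions $g_j:\mathbb R\to[0,1]$.
\end{remark}

\subsection{Strongly Rayleigh vectors}

For $\II\in\BB_d(\pp)$, consider the polynomial
\[
Q_{\II}(t)=E\Big[\prod_{j=1}^d\big(1+t(I_j-p_j)\big)\Big].
\]
For $|t|\le1/2$, it is the value of $\Phi_{\II}$ at the test family $\xi_j(i)=t(i-p_j)$. It is a centered and reversed form of the diagonal of the kernel polynomial of \cite{AB}, where the real-rootedness used below also appears.

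\begin{lemma}\label{lem:roots}
If $\II$ is strongly Rayleigh, then $Q_{\II}(t)=\prod_k(1+\omega_kt)$, where $\omega_k\in[-1,1]$, $\sum_k\omega_k=0$ and $\sum_k\omega_k^2=\Delta(\II)$. Consequently, $Q_{\II}(\pm1/2)\le e^{-\Delta(\II)/12}$ and, for $0\le t\le1/2$,
\begin{equation}\label{eq:even}
-\big(t^2+\tfrac43t^4\big)\Delta(\II)\le\log\big(Q_{\II}(t)Q_{\II}(-t)\big)\le-t^2\Delta(\II).
\end{equation}
\end{lemma}

\begin{proof}
We have $Q_{\II}(t)=\mathcal P_{\II}(\boldsymbol z)\prod_j(1-tp_j)$, where $z_j=(1+t(1-p_j))/(1-tp_j)$. Each map $t\mapsto z_j$ preserves the upper half-plane, so the real polynomial $Q_{\II}$ has only real zeros. It is positive on $(-1,1)$, and $Q_{\II}(t)=1-\Delta(\II)t^2/2+O(t^3)$. This proves the first statement. The others follow from $\log(1+v)\le v-v^2/3$ for $|v|\le1/2$, and from $-v-\frac43v^2\le\log(1-v)\le-v$ for $0\le v\le1/4$.
\end{proof}

\begin{theorem}\label{thm:SR}
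The following statements hold for every $d$ and $\pp\in(0,1)^d$.
\begin{enumerate}
\item If $\II\wa\JJ$ are strongly Rayleigh and $\Delta(\JJ)\ge9$, then
\[
\Delta(\II,\JJ)\le\big(12+\Delta(\JJ)/3\big)\,e^{-\Delta(\JJ)/24}.
\]
\item In a finite chain of strongly Rayleigh vectors for $\wa$, the step lengths, with the largest one omitted, add up to at most $20$.
\item If a continuous chain from independence ends at a strongly Rayleigh vector $\II$, then $\Delta(\II)<12$. The other members of the chain need not be strongly Rayleigh.
\end{enumerate}
\end{theorem}

\begin{proof}
For Point 1, put $q=e^{-\Delta(\JJ)/12}\le1/2$. Proposition \ref{prop:key} with $k=l=1$ gives, for $0<t\le1/2$,
\[
\frac{Q_{\II}(\pm t)}{Q_{\JJ}(\pm t)}\ge1-Q_{\JJ}(\pm1/2)\ge1-q\ge e^{-3q/2}.
\]
Multiplying the two inequalities and using \eqref{eq:even}, we get $t^2\Delta(\II,\JJ)\le3q+\frac43t^4\Delta(\JJ)$. The choice $t^2=\sqrt q/4$ proves the claim.

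The bound in Point 1 is decreasing in $\Delta(\JJ)$ and is less than $11$ at $\Delta(\JJ)=9$. Point 2 follows as in Corollary \ref{cor:main}.

For Point 3, fix $t=\pm1/2$. If $Q_{\II}(t)<1/2$, continuity provides a member $\JJ$ of the chain with $Q_{\JJ}(t)=1/2$. Proposition \ref{prop:key} then gives $Q_{\II}(t)\ge1/4$. Thus $Q_{\II}(\pm1/2)\ge1/4$ in all cases, and \eqref{eq:even} yields $\Delta(\II)\le4\log16<12$.
\end{proof}

\section{Construction of chains}\label{sec:chains}

\subsection{Chains for the weak association order}

In this section, $\KK$ is uniform on $\{0,1\}^d$ and $T=S_{\KK}-d/2$. Unless another law is indicated, expectations refer to $\KK$. For an increasing function $h$, put $\gamma(h)=\Cov(T,h)\ge0$. For $\theta\ge0$, let
\[
w_\theta=e^{-\theta|T|}\big/E[e^{-\theta|T|}],
\]
and let $\Cov_\theta$ denote covariance under the pmf $2^{-d}w_\theta$.

\begin{lemma}\label{lem:tools}
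The following statements hold.
\begin{enumerate}
\item If $\psi$ is $L$-Lipschitz on $[-d/2,d/2]$ and $h$ is increasing, then $|\Cov(\psi(T),h)|\le L\gamma(h)$.
\item Let $h_1,h_2$ be increasing functions of disjoint blocks, with mean zero. Then $E[\psi(T)h_1h_2]\ge0$ for convex $\psi$, and $E[T^2h_1h_2]=2\gamma(h_1)\gamma(h_2)$.
\item There is an absolute constant $c_0>0$ such that $\Cov_\theta(|T|,T^2)\ge c_0d^{3/2}$ for all $d\ge2$ and $0\le\theta\le d^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 1 is Harris' inequality for the increasing functions $LT\pm\psi(T)$ and $h$.

For Point 2, let the blocks $A,B$ partition $[d]$, and write $T=T_A+T_B$ for the centered block sums. The function $\psi(u+1+T_B)-\psi(u+T_B)$ is increasing in $\KK_B$. By Harris' inequality, $E[\psi(u+T_B)h_2]$ therefore increases along the values $u$ of $T_A$. A second application of Harris' inequality gives the first claim. The second follows by expanding $(T_A+T_B)^2$.

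For Point 3, let $T'$ be an independent copy of $T$. Since $w_\theta\ge e^{-|T|/\sqrt d}$,
\[
\Cov_\theta(|T|,T^2)\ge\tfrac12E\Big[e^{-(|T|+|T'|)/\sqrt d}\,(|T|-|T'|)^2(|T|+|T'|)\Big].
\]
After division by $d^{3/2}$, the right side is positive for each $d\ge2$. By the central limit theorem, it has a positive limit.
\end{proof}

The next construction perturbs independence by two terms. The term $|T|$ reduces the variance of the sum, and a smaller quadratic term keeps the chain monotone.

\begin{theorem}\label{thm:chain}
For every $d\ge2$, there is a continuous chain from independence to a vector $\II\in\BB_d(1/2)$ with $\Delta(\II)\ge c_0\sqrt d/4$. More generally, fix $d$ marginals on $[0,1]$, each with variance at least $v>0$. The supremum of $\Delta(\XX)$ over the endpoints of continuous chains from independence with these marginals lies between $c_0v^2\sqrt d$ and $33\sqrt d$.
\end{theorem}

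\begin{proof}
Let $\psi(T)=|T|+T^2/d-E[|T|+T^2/d]$, and put
\[
f_t=2^{-d}\big(1-t\psi(T)\big),\qquad 0\le t\le\frac1{4d}.
\]
The function $\psi$ is even, $2$-Lipschitz on $[-d/2,d/2]$, smaller than $d$, and has mean zero. Hence $f_t\in\BB_d(1/2)$. Let $h_1,h_2$ be increasing functions of disjoint blocks, with mean zero under $f_0$. Their covariance under $f_t$ is
\[
-tE[\psi h_1h_2]-t^2E[\psi h_1]E[\psi h_2].
\]
By Lemma \ref{lem:tools}, its derivative in $t$ is at most $(-2/d+8t)\gamma(h_1)\gamma(h_2)\le0$. The family is therefore a continuous chain. At $t=1/(4d)$,
\[
\Delta(\II)=t\Cov(\psi,T^2)\ge t\Cov(|T|,T^2)\ge c_0\sqrt d/4 .
\]

For general marginals $F_j$, transform each member $\II$ of this chain into
\[
X_j=F_j^{-1}\big((I_j+V_j)/2\big),
\]
where the $V_j$ are independent uniform variables on $(0,1)$, independent of $\II$. The $X_j$ are conditionally independent given $\II$, and $E[h(\XX_A)\mid\II]$ is an increasing function of $\II_A$ for increasing $h$. The transformation thus maps our chain to a continuous chain with marginals $F_j$. Moreover, $\Cov(X_j,X_k)=c_jc_k\Cov(I_j,I_k)$ for $j\neq k$, where
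\[
c_j=2E|X_j-F_j^{-1}(1/2)|\ge2\Var(X_j)\ge2v .
\]
Hence $\Delta(\XX)\ge4v^2\Delta(\II)$. The upper bound follows from Corollary \ref{cor:main}, since $\lceil\sigma\rceil\le\lceil\sqrt d/2\rceil\le\sqrt d$.
\end{proof}

By Theorem \ref{thm:SR}, the Bernoulli endpoint above is not strongly Rayleigh for large $d$. The difference between the scales $\sigma$ and $1$ in Section \ref{sec:main} is thus a real difference between the two dependence properties.

We now show that the decay in Theorem \ref{thm:main} is no faster than exponential, over a range of $\Delta(\JJ)$ that extends to a constant fraction of $\sigma^2$.

\begin{theorem}\label{thm:exp}
For every $d\ge2$ and $0<r\le\sqrt d$, there are $\II\wa\JJ\wa\II^\perp$ in $\BB_d(1/2)$ such that
\[
\Delta(\JJ)\ge c_0\,r\sqrt d
\qquad\text{and}\qquad
\Delta(\II,\JJ)\ge\frac{c_0}{128}\,re^{-11r}\sqrt d .
\]
\end{theorem}

\begin{proof}
Put $\theta=r/d$, $w=w_\theta$ and $f_{\JJ}=2^{-d}w$. Since $w$ is a log-concave function of $T$, the joint pmf of two complementary block sums of $\JJ$ is reverse regular of order two. These sums are therefore negatively quadrant dependent, and $\JJ$ is NA by \eqref{eq:exch}; this is a known fact about exchangeable laws, see \cite{Pem}. Differentiating the variance in $\theta$ and using Lemma \ref{lem:tools}, we have
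\[
\Delta(\JJ)=\int_0^\theta\Cov_u(|T|,T^2)\,du\ge c_0r\sqrt d .
\]

Let $\pi_u$ be the product law with density $e^{uT}/\cosh(u/2)^d$ with respect to the law of $\KK$. The density of $(\pi_{2\theta}+\pi_{-2\theta})/2$ is $z=\cosh(2\theta T)/\cosh(\theta)^d$. Define
\[
k=|T|-E|T|,\qquad \psi=z-w+\delta k,\qquad f_{\II}=2^{-d}(w-\varepsilon\psi),
\]
where $\delta=\theta e^{-5r}/4$ and $\varepsilon=e^{-6r}/32$. We have $e^{-r/2}\le w\le e^{r/2}$ and $z\le e^r$. Thus $\psi\le2e^r$ and $f_{\II}>0$. As $\psi$ is even with mean zero, $f_{\II}\in\BB_d(1/2)$. On $[-d/2,d/2]$, the functions $w$, $z$ and $\psi$ have Lipschitz constants at most $\theta e^{r/2}$, $2\theta e^r$ and $4\theta e^r$, respectively.

Let $h_1,h_2$ be increasing functions of disjoint blocks, normalized so that $E[wh_i]=0$. Put $\Gamma=\gamma(h_1)\gamma(h_2)$. Their covariance under $f_{\JJ}$ minus their covariance under $f_{\II}$ equals
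\begin{equation}\label{eq:three}
\varepsilon\Big(E[(z-w)h_1h_2]+\delta E[kh_1h_2]+\varepsilon E[\psi h_1]E[\psi h_2]\Big).
\end{equation}
We bound the three terms in turn.

The likelihood ratio of $\pi_\theta$ to $f_{\JJ}$ is increasing in $T$, and that of $\pi_{-\theta}$ is decreasing. Since $E[h_i\mid T]$ is increasing, it follows that $\pi_\theta(h_i)\ge0\ge\pi_{-\theta}(h_i)$. Let $p_u$ be the marginal mean of $\pi_u$, and let $D_jh$ be the increment of $h$ in coordinate $j$. Both $p_u$ and $1-p_u$ are at least $e^{-|u|}/2$, and their product is at least $e^{-|u|}/4$. Hence
\[
\frac{d}{du}\pi_u(h_i)=p_u(1-p_u)\sum_j\pi_u(D_jh_i)\ge\frac{e^{-|u|d}}{4}\sum_jE[D_jh_i]=e^{-|u|d}\gamma(h_i).
\]
Integrating over $\theta\le|u|\le2\theta$, we get $\pm\pi_{\pm2\theta}(h_i)\ge\theta e^{-2r}\gamma(h_i)$. The laws $\pi_{\pm2\theta}$ are products, and $E[wh_1h_2]\le0$ because $\JJ$ is NA. Therefore,
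\[
E[(z-w)h_1h_2]\ge\theta^2e^{-4r}\Gamma .
\]

For the second term, let $m_i=E[h_i]=-\Cov(w,h_i)$. Lemma \ref{lem:tools} gives $|m_i|\le\theta e^{r/2}\gamma(h_i)$ and
\[
E[kh_1h_2]=E[k(h_1-m_1)(h_2-m_2)]+m_1\Cov(k,h_2)+m_2\Cov(k,h_1)\ge-2\theta e^{r/2}\Gamma .
\]
The second term in \eqref{eq:three} is thus at least $-\frac12\theta^2e^{-4r}\Gamma$. By the same lemma, the third is at least $-16\varepsilon\theta^2e^{2r}\Gamma=-\frac12\theta^2e^{-4r}\Gamma$. So \eqref{eq:three} is non-negative, and $\II\wa\JJ$.

Finally, $z$ increases and $w$ decreases with $|T|$, whence $E[zT^2]\ge E[T^2]\ge E[wT^2]$. We conclude that
\[
\Delta(\II,\JJ)=\varepsilon E[\psi T^2]\ge\varepsilon\delta\Cov(|T|,T^2)\ge\frac{c_0}{128}\,re^{-11r}\sqrt d .\qedhere
\]
\end{proof}

The exponential rate in Theorem \ref{thm:SR} is optimal in the same sense.

\begin{proposition}\label{prop:SRsharp}
For every $d\ge2$, there are strongly Rayleigh vectors $\II\wa\JJ$ in $\BB_d(1/2)$ with $\Delta(\JJ)=(d^2-1)/(12d)$ and $\Delta(\II,\JJ)\ge e^{-29\Delta(\JJ)}/22$.
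\end{proposition}

\begin{proof}
Let $\lambda_k=(2k-1)/(2d)$ for $k\in[d]$. Let $\JJ$ be the exchangeable vector whose sum has pgf $\prod_k(1-\lambda_k+\lambda_kz)$. It is strongly Rayleigh, belongs to $\BB_d(1/2)$, and satisfies
\[
\Delta(\JJ)=\sum_k(\lambda_k-1/2)^2=\frac{d^2-1}{12d}.
\]
At the points $\lambda=j/d$, $j=0,\dots,d$, the polynomial $\prod_k(\lambda-\lambda_k)$ alternates in sign. Its absolute value there is at least
\[
\frac{j!\,(d-j)!}{(2d)^d}\ge\frac{d!}{(4d)^d}\ge(4e)^{-d}.
\]
With $s=11^{-d}<(4e)^{-d}$, the monic polynomial
\[
\frac1{1-s}\Big(\prod_k(\lambda-\lambda_k)-s\,\frac{\lambda^d+(\lambda-1)^d}{2}\Big)
\]
has the same signs at these points. It therefore has $d$ zeros $\lambda'_k\in(0,1)$. Dividing by $\lambda^d$ and setting $z=1-1/\lambda$, we obtain
\[
\prod_k(1-\lambda_k+\lambda_kz)=(1-s)\prod_k(1-\lambda'_k+\lambda'_kz)+s\,\frac{1+z^d}{2}.
\]
Let $\II$ be the exchangeable vector whose sum has pgf $\prod_k(1-\lambda'_k+\lambda'_kz)$. It is strongly Rayleigh, and $f_{\JJ}=(1-s)f_{\II}+sf_U$. Hence $\II\in\BB_d(1/2)$, and $\II\wa\JJ$ by Proposition \ref{prop:min}. Moreover,
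\[
\Delta(\II,\JJ)=s\big(d^2/4-\Var(S_{\II})\big)\ge s(d^2-d)/4\ge11^{-d}/2 .
\]
The claim follows from $d\le12\Delta(\JJ)+1$ and $12\log11<29$.
\end{proof}

\subsection{A strongly Rayleigh chain for the supermodular order}

None of these obstructions is present for $\sm$. The construction below uses the standard noise operator, and is close to the thinning in Proposition 4.1 of \cite{CMMS2}.

\begin{proposition}\label{prop:sm}
Let $\II\in\BB_d(\pp)$ be strongly Rayleigh. For $\rho\in[0,1]$, obtain $\II^{(\rho)}$ by keeping each coordinate with probability $\rho$ and otherwise replacing it by an independent copy, independently over the coordinates. Then every $\II^{(\rho)}$ is strongly Rayleigh, and $\II^{(\rho)}\sm\II^{(\rho')}$ for $\rho\ge\rho'$.
\end{proposition}

\begin{proof}
The case $\rho=0$ is independence. For $\rho>0$, put $L_j=1-p_j+p_jz_j$. Applying the operation to coordinate $j$ replaces $z_j$ in the pgf by
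\[
\frac{\rho z_j+(1-\rho)L_j}{\rho+(1-\rho)L_j}
\]
and multiplies the result by the denominator. This real M\"obius map has determinant $\rho>0$, so the strongly Rayleigh property is preserved.

If the operation is applied to coordinate $j$ of an NA vector $\JJ$, then $E[\phi(\JJ)]$ changes by $-(1-\rho)\Cov(J_j,D_j\phi(\JJ))$. For supermodular $\phi$ this is non-negative, because $D_j\phi$ is an increasing function of the other coordinates. For $\rho'<\rho$, the law of $\II^{(\rho')}$ arises from that of $\II^{(\rho)}$ by $d$ such operations with parameter $\rho'/\rho$. All intermediate vectors are strongly Rayleigh, hence NA, and the ordering follows.
\end{proof}

Starting from $f^H$, Proposition \ref{prop:sm} gives in every class $\BB_d(\pp)$ a continuous strongly Rayleigh family, monotone for $\sm$, that joins extremal negative dependence to independence. By Theorem \ref{thm:cover}, for $d\ge6$ a chain for $\wa$ with the same endpoints has no other member.

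\end{document}
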